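\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\barf}{\overline{f}}
\newcommand{\barg}{\overline{g}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{{\bf #1}#2}}\end{center}}

\title{A note on reaching $O(\epsilon^{-3/2})$ complexity\\ with gradients of fixed precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gratton and Toint proved that a trust-region method whose gradients have a
fixed relative accuracy finds an $\epsilon$-approximate critical point of a
nonconvex function in $O(\epsilon^{-2})$ evaluations. This note describes a
deterministic method for the same error model which, when the Hessian is
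Lipschitz continuous, needs $O(n^{1/3+\delta}\epsilon^{-3/2}+n\log(2/\epsilon))$
evaluations in dimension $n$. Here $\delta>0$ is arbitrary, the errors may be
adversarial, and the relative accuracy depends on $\delta$ only. Up to the
factor $n^\delta$, the leading term is the best known with exact gradients. A
relative accuracy of $1/8000$ already gives the leading term
$\sqrt n\,\epsilon^{-3/2}$. The method evaluates no Hessians and requires no
problem constants. For small $\delta$ it keeps the dimension-free
$O(\epsilon^{-2})$ bound when the Hessian is merely bounded.
\end{abstract}

\section{Motivation and objectives}

An evaluation with few digits consumes much less energy than one with many. It
is therefore natural to ask how much speed an optimization method must give up
if its gradients never have more than a fixed number of correct digits.
Building on \cite{Cart93,CGT00}, Gratton and Toint \cite{GT} analyzed a
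trust-region method, TR1DA, in which gradients have a fixed relative accuracy
and the accuracy of function values is chosen dynamically. Their theorem states
that a gradient of norm at most $\epsilon$ is obtained in $O(\epsilon^{-2})$
iterations and evaluations, provided the objective $f$ is bounded below and its
Hessians and their approximations are bounded. Multi-precision methods have
since been developed in \cite{TROPHY,MO,BCMR}, among others.

The order $\epsilon^{-2}$ is optimal in high dimension if nothing more is known
about $f$ \cite{CDHS20}. If the Hessian is Lipschitz continuous, cubic
regularization achieves $O(\epsilon^{-3/2})$ \cite{NP}, also with inexact
derivatives whose accuracy is tightened dynamically \cite{BGMT}. Hessians can
be replaced by differences of exact gradients. This costs
$O(n\epsilon^{-3/2})$ gradients up to logarithmic terms \cite{CGT12}, and
$O(\sqrt n\,\epsilon^{-3/2})$ if each Hessian is reused \cite{DCJ,DG}. The best
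leading term known to us is $n^{1/3}\epsilon^{-3/2}$. It is due, up to
logarithmic factors, to Adil, Bullins, Sidford and Zhang \cite{ABSZ}; see
\cite{MP} and its references for versions without these factors. Some
dependence on $n$ is unavoidable, as the dimension-free order for deterministic
gradient methods is $\epsilon^{-7/4}$ \cite{CDHS17,Zhou}.

These $\epsilon^{-3/2}$ methods rely on Hessian approximations whose error
vanishes with $\epsilon$, and gradients of fixed relative accuracy $\omega$
cannot supply such approximations. Indeed, the exact gradients of $f$ are
legitimate approximate gradients of both $(1+\omega)f$ and $(1-\omega)f$, so an
uncertainty of $\omega\|\nabla^2f(x)\|$ on the Hessian survives any number of
gradient evaluations. Relative errors are also an obstacle to acceleration,
even for convex problems; see \cite{VTG} for upper bounds and \cite{VG} for
lower bounds.

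Our objective is to show that the order $\epsilon^{-3/2}$ is nevertheless
attainable at fixed precision, with nearly the same dependence on $n$ as for
exact gradients. We know of no earlier bound of this order when the only
information is given by gradients of fixed relative accuracy. The method never
approximates the Hessian. It learns rough inverses of a sequence of shifted
Hessians instead, and uses each level of this sequence to correct the one
below.

Section~\ref{s-algo} describes the method and summarizes its complexity.
Section~\ref{s-cost} examines the trade-off between digits and evaluations, and
Section~\ref{s-concl} lists open questions. All proofs are in the Appendix.

\section{Nonconvex Optimization with Fixed Gradient Accuracy}\label{s-algo}

We wish to minimize a smooth function $f:\mathbb{R}^n\to\mathbb{R}$ in the
evaluation model of \cite{GT}. For any $x$ and any $\omega_f>0$, we may obtain
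a number $\barf(x,\omega_f)$ and a vector $\barg(x)$ such that
\begin{equation}\label{oracle}
|\barf(x,\omega_f)-f(x)|\le\omega_f
\quad\text{and}\quad
\|\barg(x)-\nabla f(x)\|\le\omega\|\barg(x)\|.
\end{equation}
Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The
errors are otherwise arbitrary and may depend on the whole history of the
computation. Note that
\begin{equation}\label{norms}
(1-\omega)\|\barg(x)\|\le\|\nabla f(x)\|\le(1+\omega)\|\barg(x)\|.
\end{equation}
As in \cite{GT}, only evaluations are counted, and the linear algebra inside
the algorithm is exact.

The user chooses an integer $t\ge2$, which fixes the precision, and a number
$\chi\in[1,n]$, which governs how long information is kept. We set
\begin{equation}\label{consts}
\omega=\frac1{1000\,t^3},\qquad K=t^2,\qquad
R=\left\lceil\log_2\frac1\omega\right\rceil,\qquad c=\frac{\omega}{6K}.
\end{equation}
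Iteration $k$ starts with a point $x_k$, a stored approximate gradient
$\barg_k$ at $x_k$, and a regularization parameter $\sigma_k$. With each
\emph{level} $j=0,1,\ldots$ we associate a radius, a shift and an (unknown)
matrix,
\begin{equation}\label{levels}
\Delta_j=K^j\sqrt{\epsilon/\sigma_k},\qquad
\lambda_j=\sigma_k\Delta_j/\omega,\qquad
A_j=\nabla^2f(x_k)+\lambda_jI,
\end{equation}
whose dependence on $k$ is left implicit. The product $A_jv$ is estimated, at
the cost of one gradient, by
\begin{equation}\label{prod}
y_j(v)=\lambda_jv+\frac{\|v\|}{\Delta_j}
\left[\barg\Big(x_k+\Delta_j\frac{v}{\|v\|}\Big)-\barg_k\right],
\qquad y_j(0)=0.
\end{equation}
Progress is measured by adding to $f$ the term
$\psi_k(\barg)=c\,\|\barg\|^{3/2}/\sqrt{\sigma_k}$. The outer iteration is
given next. It calls a procedure SOLVE$(j,q)$, which attempts to solve $A_jv=q$
for a unit vector $q$.

\algo{Algorithm 2.1: Regularized Newton with fixed precision (RNFP)}{
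\begin{description}
\item[Step 0: Initialization.] Given $x_0$, $\sigma_0>0$ and
$\epsilon\in(0,1]$, compute $\barg_0=\barg(x_0)$ and set $k=0$. No level has a
record yet.
\item[Step 1: Termination test.] Stop if $\|\barg_k\|\le\epsilon/(1+\omega)$.
\item[Step 2: Trial step.] Let $j_k$ be the least $j\ge0$ with
$\|\barg_k\|\le K^{2j}\epsilon$. Call SOLVE$(j_k,-\barg_k/\|\barg_k\|)$.

(a) If it returns $v$, let $d_k=\|\barg_k\|v$. Set $s_k=d_k$ if
$\barg_k^Td_k\le\psi_k(\barg_k)$, and $s_k=-25d_k$ otherwise.

(b) If it is interrupted at level $i$ with a vector $u$, set $s_k=\Delta_iu$.

(c) If it is interrupted by saturation, the iteration is unsuccessful. Go to
Step~5.
\item[Step 3: Evaluations.] Set $P_k=\frac{c\epsilon}{6}\max[\|s_k\|,\Delta_0]$.
Compute $\barg_k^+=\barg(x_k+s_k)$, $f_k=\barf(x_k,P_k/8)$ and
$f_k^+=\barf(x_k+s_k,P_k/8)$.
\item[Step 4: Acceptance test.] The iteration is successful if and only if
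\[
\rho_k=\frac{f_k+\psi_k(\barg_k)-f_k^+-\psi_k(\barg_k^+)}{P_k}\ge\frac12 .
\]
\item[Step 5: Updates.] If the iteration is successful, set
$(x_{k+1},\barg_{k+1},\sigma_{k+1})=(x_k+s_k,\barg_k^+,\sigma_k)$, add $\|s_k\|$
to the length $\ell_j$ of every record, and delete the records with
$\ell_j\ge\chi\Delta_j$. Otherwise set
$(x_{k+1},\barg_{k+1},\sigma_{k+1})=(x_k,\barg_k,2\sigma_k)$ and delete all
records. Replace $k$ by $k+1$ and return to Step~1.
\end{description}}

The \emph{record} of level $j$ consists of a matrix $B_j$, which plays the role
of $A_j^{-1}$, the number $m_j$ of its updates, and the length $\ell_j$ of the
path followed since its creation. Records are maintained by the procedures
below. An \emph{interruption} abandons all pending calls and gives control back
to Step~2 of RNFP.

\algo{Algorithm 2.2: The procedures SOLVE and ROUGH}{

\medskip
{\bf SOLVE$(j,q)$.} Set $v_0=0$. For $i=0,\ldots,R-1$, compute
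\[
p_i=q-y_j(v_i),\qquad v_{i+1}=v_i+\|p_i\|\,\mathrm{ROUGH}(j,p_i/\|p_i\|),
\]
with $v_{i+1}=v_i$ if $p_i=0$. Return $v_R$.

\medskip
{\bf ROUGH$(j,q)$.}
\begin{description}
\item[Step R1: Two guesses.] If level $j$ has no record, create one with
$B_j=0$ and $m_j=\ell_j=0$. Try $v=q/\lambda_j$, then $v=B_jq$, and return the
first for which
\begin{equation}\label{test}
\|y_j(v)-q\|^2+\tfrac1{100}\lambda_j^2\|v\|^2\le0.24 .
\end{equation}
\item[Step R2: Saturation.] If $m_j=34n$, interrupt by saturation.
\item[Step R3: Arnoldi process.] Set $q_1=q$. For $i=1,2,\ldots$, compute
$u_i=\mathrm{SOLVE}(j+1,q_i)$. Leave the loop if $i=4t+1$ or
$u_i\in\mathrm{span}\{q_1,\ldots,q_i\}$. Otherwise let $q_{i+1}$ be the
normalized component of $u_i$ orthogonal to this span. On leaving, set
$Q=[q_1,\ldots,q_i]$ and $V=[u_1,\ldots,u_i]$.
\item[Step R4: Negative curvature.] If $(K-\frac12)\lambda_j\|V\|>1$, interrupt
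at level $j$ with a unit left singular vector $u$ of $V$ for its largest
singular value.
\item[Step R5: Correction.] Let $z$ minimize $\|(Q-(K-1)\lambda_jV)z-q\|$ and
set $v=Vz$. Replace $B_j$ by $B_j+(v-B_jq)q^T$, add one to $m_j$ and return $v$.
\end{description}}

A call to ROUGH which reaches Step~R3 is called a \emph{miss}. Two observations
explain the design. First, the error in \eqref{prod} is of order
$\omega(\|A_jv\|+\lambda_j\|v\|)$, which can be far smaller than
$\omega\|A_j\|\,\|v\|$. SOLVE can thus reach a residual $O(\omega)$ whatever
the conditioning, and errors do not accumulate from one level to the next.
Second, misses can be counted in two ways. The recursion allows $O(b^j)$ misses
per iteration at level $j$, where $b=(4t+1)R$. But a record needs only $O(n)$
corrections and remains valid along a path of length $\chi K^j\Delta_0$. The
first count is good at low levels and the second at high levels. Balancing them
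leads to the exponents
\begin{equation}\label{expo}
a=\frac{\log b}{\log K}\quad\text{and}\quad\theta=\frac a{1+a},
\end{equation}
which tend to $\frac12$ and $\frac13$ as $t$ grows.

Most ingredients are borrowed. SOLVE is iterative refinement \cite{High}.
Recursive preconditioning is used in \cite{ST,DS}. The update in Step~R5 has
the form of Broyden's second formula \cite{Broy}, and we analyze it with a
Frobenius-norm potential in the tradition of \cite{BDM}. Updating a matrix only
after a failed trial appears in \cite{JJM}, and keeping it until the iterates
have moved too far in \cite{ABSZ}. Alternating regularized Newton steps with
negative curvature found along the way follows \cite{CDHS17,ROW,GJT}. The
accuracy rule for $\barf$ is that of \cite{CGT00,GT}. Our contribution is the
hierarchy of mutually correcting records, and the proof that it works at a
precision independent of $n$, $\epsilon$ and $f$.

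By \eqref{norms}, RNFP can only stop at a point where
$\|\nabla f(x_k)\|\le\epsilon$. Let $f$ be bounded below with bounded Hessian,
and take $\sigma_0=\chi$. Theorem~\ref{main} and its corollaries then give the
following.
\begin{enumerate}
\item If the Hessian is Lipschitz continuous and $\chi=1$, RNFP needs
$O(\epsilon^{-3/2})$ iterations and function values, and
\begin{equation}\label{head}
O\big(n^{\theta}\epsilon^{-3/2}+n\log(2/\epsilon)\big)
\end{equation}
gradients. With $\chi=n$, \eqref{head} holds with $\sqrt n$ in place of
$n^\theta$, for every $t\ge2$.
\item These gradient bounds also hold for a variant which never evaluates $f$.
\item If $\chi=1$ and $t\ge128$, all counts are $O(\epsilon^{-2})$,
independently of $n$, with no Lipschitz assumption on the Hessian. The order
proved in \cite{GT} is thus preserved under the assumptions on $f$ made there.
Intermediate orders hold for H\"older continuous Hessians, and the algorithm
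need not know which case applies.
\end{enumerate}

\section{Precision and Evaluation Costs}\label{s-cost}

Table~\ref{tab} shows how the exponents \eqref{expo} depend on the precision.
Its entries are computed from the formulae, with exponents rounded up; no
numerical experiments are reported in this note.

\begin{table}[htbp]
\centering
\begin{tabular}{rcrccc}
\hline
$t$ & $\omega$ & $b$ & $a$ & $\theta$ & best exponent of $n$\\
\hline
2 & $1.25\cdot10^{-4}$ & 117 & 3.44 & 0.78 & 0.50 \ ($\chi=n$)\\
32 & $3.05\cdot10^{-8}$ & 3225 & 1.17 & 0.54 & 0.50 \ ($\chi=n$)\\
128 & $4.77\cdot10^{-10}$ & 15903 & 1.00 & 0.50 & 0.50 \ ($\chi=1$)\\
4096 & $1.46\cdot10^{-14}$ & 753710 & 0.82 & 0.45 & 0.45 \ ($\chi=1$)\\
\hline
\end{tabular}
\caption{\label{tab}Gradient accuracy and the factor multiplying $\epsilon^{-3/2}$}
\end{table}

Three comments are in order.
\begin{enumerate}
\item Four correct digits suffice for the order $\epsilon^{-3/2}$, with the
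factor $\sqrt n$ obtained in \cite{DCJ,DG} from exact derivatives. Additional
digits serve to lower the exponent of $n$, which approaches $\frac13$ slowly.
\item In \cite{GT}, the energy of an evaluation is proportional to the square
of its number of digits. Every evaluation made by the variant without function
values then has the same price, and \eqref{head} also bounds the total
evaluation energy. This presumes, as \eqref{oracle} does, that a small
\emph{relative} error is available. Cancellation near a critical point may make
it more expensive to achieve.
\item The constants are polynomial in $t$ but large, and logarithmically many
$n\times n$ matrices may have to be stored. Our $\omega$ is also much smaller
than the values, up to nearly $\frac12$, that TR1DA tolerates. We make no claim
that RNFP as stated is faster in practice.
\end{enumerate}

\section{Conclusions and Perspectives}\label{s-concl}

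Gradients with a fixed number of correct digits cannot determine the Hessian,
yet they suffice to reach the order $\epsilon^{-3/2}$ of regularized Newton
methods. In the leading term, the loss with respect to the best known bound for
exact gradients is an arbitrarily small power of the dimension.

We do not know whether this loss is necessary, although the lower bound of
\cite{VG} for convex quadratics suggests that it may be. It is also open
whether the order $\epsilon^{-3/2}$, with a factor polynomial in $n$, can be
reached from gradients alone for every $\omega<1$. Limited-memory records, and
a rounding analysis of the internal linear algebra in the spirit of \cite{MO},
would be the next steps towards a practical method.

{\small
\begin{thebibliography}{99}
\bibitem{ABSZ} D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient
and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
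\bibitem{BGMT} S. Bellavia, G. Gurioli, B. Morini and Ph. L. Toint. Adaptive
regularization algorithms with inexact evaluations for nonconvex optimization.
\emph{SIAM J. Optim.}, 29, 2019.
\bibitem{BCMR} N. Brisebarre, G. Carrino, T. Mary and E. Riccietti. Mixed
precision Newton's method for optimization. arXiv:2607.04828, 2026.
\bibitem{Broy} C. G. Broyden. A class of methods for solving nonlinear
simultaneous equations. \emph{Math. Comp.}, 19, 1965.
\bibitem{BDM} C. G. Broyden, J. E. Dennis and J. J. Mor\'e. On the local and
superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.},
12, 1973.
\bibitem{CDHS17} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. ``Convex
until proven guilty'': dimension-free acceleration of gradient descent on
non-convex functions. \emph{ICML}, 2017.
\bibitem{CDHS20} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds
for finding stationary points I. \emph{Math. Program.}, 184, 2020.
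\bibitem{Cart93} R. G. Carter. Numerical experience with a class of algorithms
for nonlinear optimization using inexact function and gradient information.
\emph{SIAM J. Sci. Comput.}, 14, 1993.
\bibitem{CGT12} C. Cartis, N. I. M. Gould and Ph. L. Toint. On the oracle
complexity of first-order and derivative-free algorithms for smooth nonconvex
minimization. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{TROPHY} R. J. Clancy, M. Menickelly, J. H\"uckelheim, P. Hovland,
P. Nalluri and R. Gjini. TROPHY: trust region optimization using a precision
hierarchy. arXiv:2202.08387, 2022.
\bibitem{CGT00} A. R. Conn, N. I. M. Gould and Ph. L. Toint.
\emph{Trust-Region Methods}. SIAM, 2000.
\bibitem{DS} M. Derezi\'nski and A. Sidford. Approaching optimality for solving
dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
\bibitem{DCJ} N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization
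with lazy Hessians. \emph{ICML}, 2023.
\bibitem{DG} N. Doikov and G. N. Grapiglia. First and zeroth-order
implementations of the regularized Newton method with lazy approximated
Hessians. arXiv:2309.02412, 2023.
\bibitem{GJT} S. Gratton, S. Jerad and Ph. L. Toint. Yet another fast variant
of Newton's method for nonconvex optimization. arXiv:2302.10065, 2023.
\bibitem{GT} S. Gratton and Ph. L. Toint. A note on solving nonlinear
optimization problems in variable precision. arXiv:1812.03467, 2018.
\bibitem{High} N. J. Higham. \emph{Accuracy and Stability of Numerical
Algorithms}, second edition. SIAM, 2002.
\bibitem{JJM} R. Jiang, Q. Jin and A. Mokhtari. Online learning guided
curvature approximation: a quasi-Newton method with global non-asymptotic
superlinear convergence. \emph{COLT}, 2023.
\bibitem{MP} A. Mokhtari and F. Patitucci. Improved gradient complexity for
quasi-Newton proximal extragradient methods via certified curvature reuse.
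arXiv:2610.40608, 2026.
\bibitem{MO} D. Monnet and D. Orban. A multi-precision quadratic regularization
method for unconstrained optimization with rounding error analysis.
arXiv:2312.07673, 2023.
\bibitem{MMS} C. Musco, C. Musco and A. Sidford. Stability of the Lanczos
method for matrix function approximation. \emph{SODA}, 2018.
\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton
method and its global performance. \emph{Math. Program.}, 108, 2006.
\bibitem{ROW} C. W. Royer, M. O'Neill and S. J. Wright. A Newton-CG algorithm
with complexity guarantees for smooth unconstrained optimization.
\emph{Math. Program.}, 180, 2020.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for
preconditioning and solving symmetric, diagonally dominant linear systems.
arXiv:cs/0607105, 2006.
\bibitem{VG} A. Vasin and A. Gasnikov. Applying potential theory to lower
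bounds for gradient methods with a relative error oracle. arXiv:2611.38643,
2026.
\bibitem{VTG} A. Vasin, A. Tyurin and A. Gasnikov. Adaptive first-order methods
with composite gradient error. arXiv:2610.24863, 2026.
\bibitem{Zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth
nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}}

\appendix
\section{Appendix: Complexity Theory for the RNFP Algorithm}

Our standing assumptions are those made on $f$ in \cite{GT}.
\begin{description}
\item[AS.1:] $f\in C^2(\mathbb{R}^n)$ and, for some $L>0$,
$\|\nabla^2f(x)\|\le L$ for all $x$.
\item[AS.2:] For some $f_{\rm low}$, $f(x)\ge f_{\rm low}$ for all $x$.
\end{description}
We call $\sigma>0$ \emph{admissible} if
\begin{equation}\label{adm}
\|\nabla^2f(x)-\nabla^2f(x')\|\le
\max\left[\frac\sigma\chi\|x-x'\|,\sqrt{\sigma\epsilon}\right]
\quad\text{for all }x,x'.
\end{equation}
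Any number larger than an admissible one is admissible, and AS.1 makes
$4L^2/\epsilon$ admissible.

Lemmas~\ref{l-top}--\ref{l-dec} concern an iteration $k$ which does not stop in
Step~1. We write $x=x_k$, $\sigma=\sigma_k$, $g=\nabla f(x)$, $H=\nabla^2f(x)$
and $\gamma=\|\barg_k\|$. Only levels $j\ge j_k$ are visited and considered,
and for these
\begin{equation}\label{gsmall}
\gamma\le K^{2j}\epsilon=\sigma\Delta_j^2=\omega\lambda_j\Delta_j,
\qquad \|g\|\le(1+\omega)\omega\lambda_j\Delta_j .
\end{equation}
If $\sigma$ is admissible, the Hessians at two points at most $\chi\Delta_j$
apart differ by at most $\sigma\Delta_j=\omega\lambda_j$. Hence, for
$\|s\|\le\Delta_j$,
\begin{equation}\label{taylor}
\begin{aligned}
\|\nabla f(x+s)-g-Hs\|&\le\omega\lambda_j\|s\|,\\
f(x+s)-f(x)&\le g^Ts+\tfrac12s^THs+\tfrac12\omega\lambda_j\|s\|^2 .
\end{aligned}
\end{equation}
We freely use the bounds $K\ge4$, $\omega\le1/8000$, $K\omega\le1/2000$ and
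$500R\omega\le1$, which follow from \eqref{consts}.

We first check that the recursion is finite, whether or not $\sigma$ is
admissible.

\begin{lemma}\label{l-top}
If $\lambda_j\ge3L$, then {\rm ROUGH}$(j,q)$ returns $q/\lambda_j$. In
particular, a miss at level $j$ implies that $K^j<\kappa(\sigma)$, where
$\kappa(\sigma)=L/\sqrt{\sigma\epsilon}$.
\end{lemma}

\begin{proof}
By \eqref{prod}, \eqref{norms}, AS.1 and \eqref{gsmall},
\[
\|y_j(q/\lambda_j)-q\|\le\frac1{\lambda_j\Delta_j}
\left[\frac{\|g\|+L\Delta_j}{1-\omega}+\gamma\right]
\le\frac{(1+\omega)\omega+\frac13}{1-\omega}+\omega\le0.34,
\]
so \eqref{test} holds. A miss therefore requires
$K^j\sqrt{\sigma\epsilon}=\omega\lambda_j<3\omega L<L$.
\end{proof}

\begin{lemma}\label{l-prod}
If $\sigma$ is admissible, then for every $v$,
\begin{equation}\label{perr}
\|y_j(v)-A_jv\|\le1.01\,\omega\,\big(\|A_jv\|+2\lambda_j\|v\|\big).
\end{equation}
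\end{lemma}

\begin{proof}
By scaling, we may assume that $\|v\|=1$. Let $x'=x+\Delta_jv$. Then
\[
\Delta_j\big(y_j(v)-A_jv\big)=[\barg(x')-\nabla f(x')]
+[\nabla f(x')-g-\Delta_jHv]+[g-\barg_k].
\]
By \eqref{taylor} and \eqref{gsmall}, the last two brackets have norms at most
$\omega\lambda_j\Delta_j$ and $\omega^2\lambda_j\Delta_j$, and
$\|\nabla f(x')\|\le\Delta_j(\|A_jv\|+\lambda_j+3\omega\lambda_j)$. The first
bracket has norm at most $\frac\omega{1-\omega}\|\nabla f(x')\|$. Adding the
three bounds gives \eqref{perr}.
\end{proof}

The next three lemmas show that, for admissible $\sigma$, the vectors returned
by ROUGH$(j,q)$ and SOLVE$(j,q)$ satisfy, respectively,
\begin{align}
\|A_jv-q\|&\le\tfrac12, & \lambda_j\|v\|&\le5,\label{rough}\\
\|A_jv-q\|&\le76\,\omega, & \lambda_j\|v\|&\le11.\label{fine}
\end{align}

\begin{lemma}\label{l-ref}
Suppose that $\sigma$ is admissible and that all vectors returned by
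{\rm ROUGH} at level $j$ satisfy \eqref{rough}. Then all vectors returned by
{\rm SOLVE} at level $j$ satisfy \eqref{fine}.
\end{lemma}

\begin{proof}
Let $r_i=q-A_jv_i$. We show by induction that, for $i=0,\ldots,R$,
\begin{equation}\label{ind}
\|r_i\|\le2^{-i}+75\omega,\qquad
\lambda_j\|v_i\|\le10(1-2^{-i})+500\,i\,\omega\le11 .
\end{equation}
This is clear for $i=0$. Assume it for some $i<R$. If $i=0$, then $p_i=r_i$.
Otherwise $\|A_jv_i\|\le2$, and \eqref{perr} gives
$\|p_i-r_i\|\le1.01\omega(2+22)\le25\omega$. In both cases
$\|p_i\|\le2^{-i}+100\omega$. By \eqref{rough},
\[
\|r_{i+1}\|\le\|r_i-p_i\|+\|p_i-A_j(v_{i+1}-v_i)\|
\le25\omega+\tfrac12\|p_i\|\le2^{-i-1}+75\omega
\]
and $\lambda_j\|v_{i+1}-v_i\|\le5\cdot2^{-i}+500\omega$. This proves
\eqref{ind} for $i+1$. Since $2^{-R}\le\omega$, the case $i=R$ yields
\eqref{fine}.
\end{proof}

\begin{lemma}\label{l-arn}
Consider a miss at level $j$ in which Step~R3 is completed and
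$\|A_{j+1}u_i-q_i\|\le76\omega$ for all $i$. If Step~R4 interrupts, then
\begin{equation}\label{nc}
u^THu\le-\tfrac38\lambda_j\quad\text{and}\quad
\|Hu\|\le(2K-\tfrac38)\lambda_j .
\end{equation}
Otherwise the vector returned in Step~R5 satisfies
\begin{equation}\label{corr}
\|A_jv-q\|\le0.39\quad\text{and}\quad\lambda_j\|v\|\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_j$, $\eta=1/(8K)$ and $E=A_{j+1}V-Q$, and recall that
$A_{j+1}=H+K\lambda I$. Since $\sqrt{4t+1}\le\frac32t$,
\[
\|E\|\le76\omega\sqrt{4t+1}\le114\,t\,\omega\le\eta .
\]
If Step~R4 interrupts, then $u=Vz'/\|V\|$ for a unit vector $z'$, and
\[
\|(H+K\lambda I)u\|\le\frac{1+\eta}{\|V\|}
\le(1+\eta)(K-\tfrac12)\lambda\le(K-\tfrac38)\lambda .
\]
Both parts of \eqref{nc} follow.

Otherwise $W=(K-1)\lambda V$ satisfies $\|W\|\le\beta$, where
$\beta=(2K-2)/(2K-1)$. Let $S=Q^TW$, and split $Y=S/\beta$ as $X+F$ with $X$
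symmetric and $F$ skew-symmetric. Then $\|X\|\le1$. The matrix
$W^TA_{j+1}V=S^T+W^TE$ is symmetric, so $S-S^T=W^TE-E^TW$ and $\|F\|\le\eta$.

We now use the stability of the Chebyshev recurrence (see \cite{MMS} for a
similar argument). Let $C_i$ and $U_i$ be the Chebyshev polynomials of the
first and second kind. The differences $D_i=C_i(Y)-C_i(X)$ satisfy $D_0=0$,
$D_1=F$ and $D_{i+1}=2XD_i-D_{i-1}+2FC_i(Y)$. Thus, for $i\ge1$,
\[
C_i(Y)=C_i(X)+U_{i-1}(X)F+2\sum_{l=1}^{i-1}U_{i-1-l}(X)\,F\,C_l(Y).
\]
We have $\|C_i(X)\|\le C_i(1)$ and $\|U_i(X)\|\le U_i(1)$. Comparing with the
same identity for the scalars $X=1$ and $F=\eta$, we obtain by induction that
$\|C_i(Y)\|\le C_i(1+\eta)$. Moreover,
\[
1+\eta\le\cosh\frac1{2t}\quad\text{and}\quad
\cosh\frac1t\le1+\frac12\sum_{l\ge1}K^{-l}=\frac1\beta .
\]
The polynomial $\pi(\tau)=C_{4t}(\tau/\beta)/C_{4t}(1/\beta)$ therefore
satisfies $\|\pi(S)\|\le\cosh2/\cosh4<0.14$.

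Since $\pi(1)=1$, we can write $\pi(\tau)=1-(1-\tau)\varphi(\tau)$ with
$\varphi$ of degree $4t-1$. Let $\hat z=\varphi(S)e_1$, where $e_1$ is the
first coordinate vector. We claim that $W\hat z=QS\hat z$. By construction, $S$
is upper Hessenberg, and $W$ and $QS$ agree except possibly in their last
column. If they differ there, then $S$ has order $4t+1$ and the last entry of
$\hat z$ is zero. The claim follows, and gives $q-(Q-W)\hat z=Q\pi(S)e_1$.
Hence the least-squares solution $z$ satisfies $\|(Q-W)z-q\|\le0.14$.

Finally, $(Q-W)z$ is an orthogonal projection of $q$, so
$(1-\beta)\|z\|\le\|(Q-W)z\|\le1$, that is $\|z\|\le2K-1$. This gives
$\lambda\|Vz\|\le2$. As $A_jV=Q-W+E$, it also gives
$\|A_jVz-q\|\le0.14+(2K-1)\eta\le0.39$.
\end{proof}

\begin{lemma}\label{l-rec}
If $\sigma$ is admissible, then \eqref{rough} and \eqref{fine} hold for all
returned vectors, \eqref{nc} holds at any interruption in Step~R4, and
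saturation does not occur.
\end{lemma}

\begin{proof}
A vector accepted in Step~R1 satisfies $\lambda_j\|v\|\le4.9$ and, by
\eqref{perr},
\[
\|A_jv-q\|\le0.49+1.01\omega\big(\|A_jv-q\|+10.8\big),
\]
which implies \eqref{rough}. By Lemma~\ref{l-top}, this covers all sufficiently
high levels. If \eqref{rough} holds at level $j+1$, then so does \eqref{fine}
by Lemma~\ref{l-ref}. Lemma~\ref{l-arn} then gives \eqref{nc} and \eqref{corr},
and thus \eqref{rough}, at level $j$. Downward induction proves all assertions
but the last.

Now consider a record of level $j$, created at an iterate $x^\circ$. The values
of $\sigma$, $\Delta_j$ and $\lambda=\lambda_j$ are constant while it exists,
so the above applies to every iteration in which it is used. Let
$A^\circ=\nabla^2f(x^\circ)+\lambda I$. In these iterations the iterate lies
within $\chi\Delta_j$ of $x^\circ$, and hence $\|A_j-A^\circ\|\le\omega\lambda$.
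Define
\[
N(v,q)=\Big(\|A^\circ v-q\|^2+\tfrac{\lambda^2}{100}\|v\|^2\Big)^{1/2},
\qquad
\Psi(B)=\|A^\circ B-I\|_F^2+\tfrac{\lambda^2}{100}\|B\|_F^2 .
\]
Suppose that $N(v,q)\le0.48$. Then $\lambda\|v\|\le4.8$ and $\|A_jv\|\le1.5$,
so that
\[
\|y_j(v)-A^\circ v\|\le1.01\omega(1.5+9.6)+4.8\omega\le0.003 .
\]
The left-hand side of \eqref{test} is then at most $0.483^2<0.24$.
Consequently $N(B_jq,q)^2>0.48^2>0.23$ at every miss. On the other hand,
\eqref{corr} shows that the vector $v$ of Step~R5 satisfies
$N(v,q)^2\le(0.39+2\omega)^2+0.04\le0.2$.

The value $\Psi(B)$ is the sum of $N(Bq',q')^2$ over the vectors $q'$ of any
orthonormal basis. Choose a basis containing $q$. The update in Step~R5
replaces $B_jq$ by $v$ and leaves the images of the other basis vectors
unchanged. It therefore reduces $\Psi(B_j)$ by at least $0.03$. Since
$\Psi(0)=n$ and $\Psi\ge0$, we always have $m_j\le n/0.03<34n$.
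\end{proof}

We turn to the outer iteration.

\begin{lemma}\label{l-dec}
If $\sigma_k$ is admissible, then
\begin{equation}\label{dec}
f(x_k+s_k)+\psi_k(\barg_k^+)\le f(x_k)+\psi_k(\barg_k)-P_k ,
\end{equation}
and iteration $k$ is successful.
\end{lemma}

\begin{proof}
By Lemma~\ref{l-rec}, case (c) of Step~2 does not occur. Inequality \eqref{dec}
implies that $\rho_k\ge\frac34$, so it suffices to prove it. Write
$\psi=\psi_k(\barg_k)$, $\psi^+=\psi_k(\barg_k^+)$ and
$\delta f=f(x+s_k)-f(x)$.

In case (b), let $\lambda=\lambda_i$ and $\Delta=\Delta_i$. From
\eqref{taylor}, \eqref{gsmall}, \eqref{nc} and \eqref{norms},
\[
\delta f\le(2\omega-\tfrac3{16})\lambda\Delta^2\le-\tfrac16\lambda\Delta^2,
\qquad
\|\barg_k^+\|\le\frac{2K-\frac38+3\omega}{1-\omega}\,\lambda\Delta
\le2K\lambda\Delta .
\]
As $\sigma=\omega\lambda/\Delta$, we get
$\psi^+\le\frac13\sqrt{2K\omega}\,\lambda\Delta^2\le\frac1{90}\lambda\Delta^2$.
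Thus $\delta f+\psi^+\le-\frac17\lambda\Delta^2$. This proves \eqref{dec},
because $\lambda\Delta^2\ge\epsilon\Delta/\omega$ and $P_k=c\epsilon\Delta/6$.

In case (a), let $\lambda=\lambda_{j_k}$, $\Delta=\Delta_{j_k}$, $d=d_k$, and
\[
D=\frac{\gamma^2}\lambda,\qquad \zeta=\frac{\lambda\|d\|}\gamma,\qquad
\xi=\frac{\barg_k^Td}D,\qquad
\mu=\frac\psi D=\frac1{6K}\sqrt{\frac{\sigma\Delta^2}\gamma}.
\]
The definition of $j_k$ and the inequality $\gamma>\epsilon/(1+\omega)$ give
$\gamma\le\sigma\Delta^2\le K^2\gamma$, so $\frac1{6K}\le\mu\le\frac16$. By
\eqref{fine},
\begin{equation}\label{Hd}
\zeta\le11\quad\text{and}\quad Hd=-\barg_k-\lambda d+r
\quad\text{with}\quad\|r\|\le76\omega\gamma .
\end{equation}
In particular
$\|s_k\|\le275\,\omega\gamma/(\sigma\Delta)\le\sqrt{\gamma/\sigma}\le\Delta$.
Hence \eqref{taylor} applies, and
$P_k\le\frac16(1+\omega)^{3/2}\psi\le\frac15\psi$. It remains to show that
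$\delta f+\psi^+\le\frac45\psi$.

From \eqref{oracle} and \eqref{Hd},
\[
|g^Td-\xi D|\le\omega\zeta D\quad\text{and}\quad
d^THd\le(-\xi+76\omega\zeta-\zeta^2)D .
\]
We shall also use two elementary inequalities. The first is
\[
h(\zeta):=39\omega\zeta-\tfrac12(1-\omega)\zeta^2
\le-\tfrac14\zeta^2+1600\,\omega^2\le-\tfrac14\zeta^2+0.001\mu ,
\]
obtained by maximizing $39\omega\zeta-0.24\zeta^2$ and noting that
$\omega^2=10^{-6}K^{-3}$. The second, valid for $\alpha\ge0$, is
\[
(\zeta+\alpha)^{3/2}\le\tfrac34(\zeta+\alpha)^2+\tfrac14
\le\tfrac32\zeta^2+\tfrac32\alpha^2+\tfrac14 .
\]

Suppose first that $\xi\le\mu$, so that $s_k=d$. Then \eqref{taylor} and
\eqref{Hd} give
\[
\delta f\le\big(\tfrac12\xi+h(\zeta)\big)D,\qquad
\|\barg_k^+\|\le\frac{\zeta+88\omega}{1-\omega}\,\gamma\le(\zeta+0.02)\gamma .
\]
Since $\mu\le\frac16$, we conclude that
\[
\delta f+\psi^+\le\big(0.501\mu-\tfrac14\zeta^2+\tfrac32\mu\zeta^2
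+0.251\mu\big)D\le\tfrac45\psi .
\]
Suppose next that $\xi>\mu$, so that $s_k=-25d$. Then
\[
\delta f\le\Big(-25\xi+25\omega\zeta
+\tfrac{625}2\big(-\xi+76\omega\zeta-(1-\omega)\zeta^2\big)\Big)D
\le625\big(-\tfrac12\mu+h(\zeta)\big)D
\]
and
\[
\|\barg_k^+\|\le\frac{1+\omega+25(1+\zeta+87\omega)}{1-\omega}\,\gamma
\le25(\zeta+1.1)\gamma .
\]
Thus $\psi^+\le125\mu(\frac32\zeta^2+2.1)D$, and
\[
\delta f+\psi^+\le625\big(-0.499\mu-\tfrac14\zeta^2+0.3\mu\zeta^2
+0.42\mu\big)D\le0 .\qedhere
\]
\end{proof}

Let $\calS$ and $\calU$ be the sets of successful and unsuccessful iterations.
For $k\in\calS$, let $w_k=\max[1,\|s_k\|\sqrt{\sigma_k/\epsilon}\,]$. Fix an
admissible $\bar\sigma$ and define
\begin{equation}\label{taus}
\begin{gathered}
\sigma_{\max}=\max[\sigma_0,2\bar\sigma],\qquad
\Gamma=f(x_0)-f_{\rm low}+\psi_0(\barg_0),\\
\tau_\calS=\frac{24\,\Gamma\sqrt{\sigma_{\max}}}{c\,\epsilon^{3/2}},\qquad
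\tau_\calU=\log_2\frac{\sigma_{\max}}{\sigma_0},\qquad
\tau_{\rm tot}=\tau_\calS+\tau_\calU .
\end{gathered}
\end{equation}

\begin{lemma}\label{l-its}
We have $\sigma_k\le\sigma_{\max}$ for all $k$, $|\calU|\le\tau_\calU$, and
\begin{equation}\label{wsum}
|\calS|\le\sum_{k\in\calS}w_k
\le\sum_{k\in\calS}w_k\sqrt{\frac{\sigma_{\max}}{\sigma_k}}\le\tau_\calS .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l-dec}, $\sigma_k$ is doubled only if $\sigma_k<\bar\sigma$,
which gives the first two claims. The quantity $f(x_k)+\psi_k(\barg_k)$ is at
least $f_{\rm low}$. It does not increase for $k\in\calU$, and it decreases by
at least $\frac12P_k-\frac28P_k$ for $k\in\calS$. Hence
$\sum_{k\in\calS}P_k\le4\Gamma$. Since
$P_k=c\,\epsilon^{3/2}w_k/(6\sqrt{\sigma_k})$, \eqref{wsum} follows.
\end{proof}

The next count includes the iterations at which $\sigma_k$ is not admissible.

\begin{lemma}\label{l-miss}
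The total number $M$ of misses satisfies
\begin{equation}\label{miss1}
M\le(2R+69)\Big(\frac n\chi\Big)^{\theta}\tau_{\rm tot}
+35\,n\,(1+\tau_\calU)\log_2\big(1+\kappa(\sigma_0)\big).
\end{equation}
If $a\le1$, it also satisfies
\begin{equation}\label{miss2}
M\le2R\big[\tau_\calS\,\kappa(\sigma_{\max})^a+7\kappa(\sigma_0)^a\big].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l-top}, misses occur only at levels with $4^j<\kappa(\sigma_0)$.
There are at most $J=\log_2(1+\kappa(\sigma_0))$ such levels. A call to SOLVE
causes at most $R$ misses at its own level and at most $b$ calls to SOLVE at
the next. Each iteration thus has at most $Rb^j$ misses at level $j$.

We first count the misses which are interrupted before Step~R5. An iteration
has at most one of them per level. If $k\in\calS$ is interrupted at level $i$,
it has at most $i+1\le K^i=w_k$ of them. By \eqref{wsum}, their total number is
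at most $\tau_\calS+J\tau_\calU$.

Every other miss updates a record, and Step~R2 allows at most $34n$ updates per
record. Suppose that a record of level $j$ is deleted because
$\ell_j\ge\chi\Delta_j$. Then the $w_k$ of the successful iterations during its
life add up to at least $\chi K^j$. Different records of one level have
disjoint lives, so level $j$ has at most $1+\tau_\calU+\tau_\calS/(\chi K^j)$
records. The number $M_j$ of completed misses at level $j$ therefore satisfies
\[
M_j\le\min\left[Rb^j\tau_{\rm tot},\;
34n\Big(1+\tau_\calU+\frac{\tau_\calS}{\chi K^j}\Big)\right].
\]
Let $j_*\ge0$ be the largest integer with $(bK)^{j_*}\le n/\chi$. Since
$b=(bK)^\theta$ and $K=(bK)^{1-\theta}$, we have $b^{j_*}\le(n/\chi)^\theta$
and $K^{j_*+1}\ge(n/\chi)^{1-\theta}$. Using the first bound for $j\le j_*$ and
the second for $j>j_*$, and summing geometric series, we find
\[
\sum_jM_j\le2R\Big(\frac n\chi\Big)^\theta\tau_{\rm tot}
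+34n(1+\tau_\calU)J+68\Big(\frac n\chi\Big)^\theta\tau_\calS .
\]
Adding the interrupted misses gives \eqref{miss1}.

For \eqref{miss2}, we sum $Rb^j=RK^{aj}$ over the levels with
$K^j<\kappa(\sigma_k)$. This shows that iteration $k$ has at most
$2R\kappa(\sigma_k)^a$ misses. If $a\le1$, then
$\kappa(\sigma_k)^a\le\kappa(\sigma_{\max})^a\sqrt{\sigma_{\max}/\sigma_k}$,
and \eqref{wsum} bounds the sum over $\calS$. On $\calU$, $\sigma_k$ takes each
value $2^i\sigma_0$ at most once. As $a\ge\frac12$, the sum of
$\kappa(\sigma_k)^a$ over $\calU$ is at most
$\kappa(\sigma_0)^a/(1-2^{-1/4})\le7\kappa(\sigma_0)^a$.
\end{proof}

\begin{theorem}\label{main}
Suppose that AS.1 and AS.2 hold, let $\bar\sigma$ satisfy \eqref{adm}, and
define $\tau_{\rm tot}$ by \eqref{taus}. Whatever the errors allowed by
\eqref{oracle}, the RNFP algorithm stops at a point with
$\|\nabla f(x_k)\|\le\epsilon$ after at most $\tau_{\rm tot}$ iterations and
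$2\tau_{\rm tot}$ approximate evaluations of $f$. It uses at most
\[
1+(1+3R)\,\tau_{\rm tot}+3b\,M
\]
gradients, all of relative accuracy $\omega=1/(1000t^3)$, where $M$ satisfies
\eqref{miss1} and, if $a\le1$, also \eqref{miss2}.
\end{theorem}

\begin{proof}
Each iteration is finite by Lemma~\ref{l-top}, and Lemma~\ref{l-its} bounds
their number. The bound on the final gradient follows from Step~1 and
\eqref{norms}. Step~0 uses one gradient, and Step~3 uses one gradient and two
function values. There are at most $\tau_{\rm tot}+(4t+1)M$ calls to SOLVE.
Apart from nested calls to SOLVE, each of them uses at most $R$ products
\eqref{prod} in its own loop and $2R$ in Step~R1. Lemma~\ref{l-miss} completes
the proof.
\end{proof}

To read off orders of complexity, we consider the condition
\begin{equation}\label{holder}
\|\nabla^2f(x)-\nabla^2f(x')\|\le L_\nu\|x-x'\|^\nu\quad\text{for all }x,x',
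\end{equation}
where $\nu\in[0,1]$ and $L_\nu>0$. For $\nu=0$ it follows from AS.1, with
$L_0=2L$. The constants hidden below depend only on $t$, $\nu$, $L$, $L_\nu$,
$f(x_0)-f_{\rm low}$ and $\|\nabla f(x_0)\|$.

\begin{corollary}\label{c-orders}
Suppose that AS.1, AS.2 and \eqref{holder} hold, and let $\sigma_0=\chi$.
\begin{enumerate}
\item[(i)] If $\nu=1$, RNFP needs $O(\sqrt\chi\,\epsilon^{-3/2})$ iterations
and function values, and
\begin{equation}\label{lip}
O\Big(\sqrt\chi\,(n/\chi)^\theta\,\epsilon^{-3/2}+n\log(2/\epsilon)\Big)
\end{equation}
gradients. The factor in front of $\epsilon^{-3/2}$ is $\sqrt n$ if $\chi=n$.
For every $\delta>0$, there is a $t$ depending only on $\delta$ such that it is
at most $n^{1/3+\delta}$ if $\chi=1$.
\item[(ii)] If $\chi=1$ and $t\ge128$, then $a<1$. For any $\nu\in[0,1]$, RNFP
then needs $O(\epsilon^{-\frac{2+\nu}{1+\nu}})$ iterations and function values,
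and
\[
O\Big(\min\Big[n^\theta\epsilon^{-\frac{2+\nu}{1+\nu}}+n\log^2(2/\epsilon),\;
\epsilon^{-\frac{2+\nu+a\nu}{1+\nu}}\Big]\Big)
\]
gradients. In particular, all counts are $O(\epsilon^{-2})$ under AS.1 and AS.2
alone.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\sigma_0\ge1$, we have $\Gamma=O(1)$ and
$\kappa(\sigma_0)\le L/\sqrt\epsilon$.

For (i), $\bar\sigma=\chi L_1$ is admissible. Then $\tau_\calU=O(1)$ and
$\tau_\calS=O(\sqrt\chi\,\epsilon^{-3/2})$, and \eqref{miss1} gives
\eqref{lip}. As $t\le b=O(t\log t)$ and $K=t^2$, $\theta$ tends to $\frac13$
when $t$ grows.

For (ii), $b=15903<K$ when $t=128$, and
$b\le(4t+1)(11+3\log_2t)<t^2$ when $t\ge129$. Hence $a<1$. For all $r\ge0$,
\[
\max[\sigma r,\sqrt{\sigma\epsilon}]\ge(\sigma r)^\nu(\sigma\epsilon)^{(1-\nu)/2},
\]
so $\bar\sigma=L_\nu^{2/(1+\nu)}\epsilon^{-(1-\nu)/(1+\nu)}$ is admissible. It
follows that $\tau_\calU=O(\log(2/\epsilon))$,
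$\tau_\calS=O(\epsilon^{-(2+\nu)/(1+\nu)})$ and
\[
\tau_\calS\,\kappa(\sigma_{\max})^a
=O\big(\sigma_{\max}^{(1-a)/2}\epsilon^{-(3+a)/2}\big)
=O\big(\epsilon^{-(2+\nu+a\nu)/(1+\nu)}\big).
\]
We conclude with \eqref{miss1} and \eqref{miss2}.
\end{proof}

Function values serve only to detect that $\sigma_k$ is too small, and a budget
can do this instead. Consider the following variant of RNFP, in which $f_k$ and
$f_k^+$ are not computed. Step~4 declares iteration $k$ successful if the sum
of the $P_i$ over all $i\le k$ with $\sigma_i=\sigma_k$ is at most
$\sigma_k/\sigma_0$. After an unsuccessful iteration, Step~5 sets
$(x_{k+1},\barg_{k+1},\sigma_{k+1})=(x_0,\barg_0,2\sigma_k)$ and deletes all
records.

\begin{corollary}\label{c-free}
Under the assumptions of Corollary~\ref{c-orders}(i), this variant stops at a
point with $\|\nabla f(x_k)\|\le\epsilon$. It uses no function values, and its
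number of gradients is bounded by \eqref{lip}.
\end{corollary}

\begin{proof}
Lemmas~\ref{l-top}--\ref{l-rec} and inequality \eqref{dec} are unaffected.
Suppose that $\sigma_k\ge\chi\max[L_1,\Gamma]$. Then saturation does not occur.
Summing \eqref{dec} since the last return to $x_0$ shows that the sum tested in
Step~4 is at most $\Gamma\le\sigma_k/\sigma_0$, so the iteration is successful.
Hence $\sigma_k\le\chi\Lambda$ for all $k$, where
$\Lambda=\max[1,2L_1,2\Gamma]=O(1)$. Adding the budgets of the successive
values of $\sigma_k$ gives $\sum_{k\in\calS}P_k\le2\Lambda$. Thus
Lemma~\ref{l-its} holds with $\sigma_{\max}=\chi\Lambda$ and with $\Lambda/2$
in place of $\Gamma$ in $\tau_\calS$. The proofs of Lemma~\ref{l-miss},
Theorem~\ref{main} and \eqref{lip} then apply unchanged.
\end{proof}

\end{document}
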